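# Local Minima and Transition Points: A Short Proof of Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive $C^2$ function on $\mathbb R^n$ with finitely many critical points, all nondegenerate, and suppose that the gradient lines descending from its saddle points of index 1 end at local minima. Floudas and Jongen proved that these lines join the local minima into a connected graph (Theorem A). We obtain this theorem by minimizing $f$ over one closed set. Apart from basic facts on flows, the proof uses only the stable manifold theorem, which already underlies the definition of the graph. We also prove their realization theorem for finite connected graphs in dimension $n\ge3$ (Theorem B), starting from two explicit polynomials.

**Key words:** Basins of attraction, Global optimization, Gradient flow, Local minima, Transition points of first order

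## 1. Introduction and main results

We work in the setting of Floudas and Jongen [5]. Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$. A point $p$ is *critical* if $Df(p)=0$, and its *index* is the number of negative eigenvalues of $D^2f(p)$.

ASSUMPTION A1: The function $f$ is coercive, that is, $\lim_{\|x\|\to\infty}f(x)=+\infty$.

ASSUMPTION A2: The set of critical points is finite.

ASSUMPTION A3: The matrix $D^2f(p)$ is nonsingular at each critical point $p$.

Let $\mathcal R$ be a Riemannian metric, given as a $C^1$ field of symmetric positive definite matrices, and put $\operatorname{grad}_{\mathcal R}f=\mathcal R^{-1}D^Tf$. For a critical point $p$, let $W^s(p)$ be the set of points whose trajectories under $\dot x=\operatorname{grad}_{\mathcal R}f(x)$ converge to $p$. Thus $W^s(p)$ consists of $p$ and the gradient lines that descend from it.

ASSUMPTION A4: If $p$ has index 1, then every other critical point in the closure of $W^s(p)$ is a local minimum.

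The graph $\Gamma(f,\mathcal R)$ has a node for each local minimum and an edge for each critical point of index 1 (transition point of first order). The edge joins the end points of the two lines descending from that point. Loops and multiple edges are allowed.

**THEOREM A** ([5]). *If $(f,\mathcal R)$ satisfies* A1–A4, *then $\Gamma(f,\mathcal R)$ is connected.*

Our proof takes the union of the basins of attraction of one component of the graph and examines the lowest point on the boundary of its closure. The lines descending from this point lie on both sides of that boundary and do not meet it. They therefore form a disconnected set, which forces the index to be 1 and gives an edge leaving the component.

REMARK. Theorem A goes back to Jongen [6] in the case of compact manifolds. The proof in [5] perturbs $f$ to separate its critical values, shows that high lower level sets are connected, and counts components by attaching cells. It then refers to the proof of [7, Theorem 8.4.4] to pass from level sets to the graph. Alternatively, one can perturb to a Morse–Smale flow and invoke its cell decomposition [1] or Morse homology [11]. A third approach describes basin boundaries as unions of invariant manifolds and singles out those of dimension $n-1$; see [2, 8] and the recent paper [10, Theorem 3]. The proof below needs no perturbation, transversality, deformation of level sets or description of the boundary.

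Its ingredients come from the theory of stability regions. For a single basin, Lemma 2.1 is due to Chiang, Hirsch and Wu [3], and we prove it by the usual limit argument for broken gradient lines (cf. [11]). The boundary of the closure of a basin is the quasi-stability boundary studied in [2]. Minimizing an energy over a basin boundary is the idea of the closest unstable equilibrium point [4]. Our contribution is to apply these ideas to a whole component of the graph, where they reduce Theorem A to the connectedness of $\mathbb R^k\setminus\{0\}$ for $k\ge2$.

The second result of [5] says that connectedness is the only restriction on the finite graph when $n\geq 3$.

**THEOREM B** ([5]). *Let $\Gamma$ be a finite connected graph with $|\Gamma|$ nodes and cyclomatic number $v$, and let $n\ge3$. There is a smooth $f$ on $\mathbb R^n$ such that $(f,I)$ satisfies* A1–A4 *and $\Gamma(f,I)\cong\Gamma$. Its critical points are $|\Gamma|$ local minima, $|\Gamma|+v-1$ points of index 1 and $v$ points of index 2. For $n=3$ one can take $f(x)=\|x\|^2$ outside a compact set.*

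The main steps of a construction are outlined in [5]. We keep its plan of adding one edge at a time, beginning with a spanning tree, and carry out each step by substitution into one of two fixed functions. Section 2 is independent of this construction.

## 2. The lowest boundary point; proof of Theorem A

Write $G=\operatorname{grad}_{\mathcal R}f$ and let $\varphi_t$ be the flow of $-G/(1+\|G\|^2)$. This field is bounded and $C^1$, so $\varphi_t$ is defined for all real $t$. Its orbits are the gradient lines, traversed downwards. A set is *invariant* if it is a union of complete orbits. Closures, complements and intersections of invariant sets are invariant.

The function $f$ strictly decreases along nonconstant orbits. Hence *a point at which $f$ is minimal or maximal on an invariant set is critical*. In particular, the limit set of a bounded half-orbit consists of critical points, since it is invariant and $f$ is constant on it.

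For a critical point $p$ we consider
$$W^s(p)=\{x\mid \lim_{t\to-\infty}\varphi_t(x)=p\},\qquad B(p)=\{x\mid \lim_{t\to+\infty}\varphi_t(x)=p\}.$$

We use the **stable manifold theorem** in the following form (see [9, Chapter 2]). *Suppose that the linearization of a complete $C^1$ vector field at a zero $p$ has $k$ eigenvalues with positive real part and $n-k$ with negative real part. Then the two sets above are the images of $\mathbb R^k$ and $\mathbb R^{n-k}$, respectively, under injective $C^1$ immersions.*

Our linearization is $-\mathcal R(p)^{-1}D^2f(p)$, which is similar to $-\mathcal R(p)^{-1/2}D^2f(p)\mathcal R(p)^{-1/2}$. By A3 the theorem applies, with $k$ equal to the index of $p$. Consequently:

* If $k=0$, then $B(p)$, the *basin* of the local minimum $p$, is open. If $k\ge1$, then $B(p)$ has empty interior.
* If $k\ge2$, then $W^s(p)\setminus\{p\}$ is connected. If $k=1$, it consists of two orbits, the *branches* of $p$.

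By A1 and A4, each branch accumulates at a local minimum. It then enters the basin of that minimum and converges to it. These limits are the ends of the edge given by $p$.

**LEMMA 2.1.** *Assume* A3. *Let $p$ be a critical point of positive index, and let $O$ be an open invariant set with $p\in\overline O$. Then $\overline O$ meets $W^s(p)\setminus\{p\}$.*

*Proof.* Let $N$ be a closed ball centered at $p$ that contains no other critical point. A half-orbit that stays in $N$ converges to $p$. Since $B(p)$ has empty interior, there are points $x_j\in O\setminus B(p)$ in the interior of $N$ with $x_j\to p$. The forward orbit of $x_j$ must leave $N$. Let $z_j=\varphi_{t_j}(x_j)\in O$ be its first point on $\partial N$. Passing to a subsequence, we have $z_j\to z\in\overline O\cap\partial N$.

Since $x_j\to p$ and $p$ is a rest point, $t_j\to\infty$. Hence, for every $t\ge0$,
$$\varphi_{-t}(z)=\lim_{j\to\infty}\varphi_{t_j-t}(x_j)\in N.$$
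Thus $z\in W^s(p)\setminus\{p\}$. $\square$

*Proof of Theorem A.* Suppose that the node set $C$ of some component omits a local minimum. Put
$$U=\bigcup_{m\in C}B(m),\qquad V=\mathbb R^n\setminus\overline U,\qquad K=\overline U\cap\overline V.$$
The sets $U$ and $V$ are open, invariant and disjoint. The nodes in $C$ lie in $U$. All other nodes lie in $V$, because their basins are open and disjoint from $U$. Hence $K$ contains no local minimum.

The nonempty closed sets $\overline U$ and $\overline V$ cover the connected space $\mathbb R^n$, so $K\ne\emptyset$. By A1, $f$ attains its minimum over $K$ at some point $p$. As $K$ is invariant, $p$ is critical. Its index is positive, since it is not a local minimum.

On $D=W^s(p)\setminus\{p\}$ we have $f<f(p)$, so $D$ misses $K$. Thus $D$ is the disjoint union of the relatively closed sets $D\cap\overline U$ and $D\cap\overline V$. Both are nonempty by Lemma 2.1. Hence $D$ is disconnected, and $p$ has index 1.

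Being closed and invariant, each of $\overline U$ and $\overline V$ contains a branch of $p$ together with its end point. The end point in $\overline U$ is not in $V$, so it belongs to $C$. The end point in $\overline V$ is not in $U$, so it does not belong to $C$. We have found an edge leaving the component, a contradiction. $\square$

## 3. Proof of Theorem B

It suffices to treat $n=3$, since adding $x_4^2+\dots+x_n^2$ changes neither the indices nor the graph. Let $\mathcal R=I$ and $F(x)=\|x\|^2$. All balls and shells are centered at $0$. Call a smooth function *standard* if it satisfies A1–A4, has no critical point of index 3, and equals $F$ outside a compact set.

A function $g$ is *radially increasing* on a set if $Dg(x)x>0$ there. Such a set contains no critical point, and in it $\|x\|$ decreases along orbits. Where $g-F$ is locally constant, the orbits run along rays.

**LEMMA 3.1.** *There are standard functions $g_1,g_2$, each differing from $F$ by a constant near $0$, with the following properties.*

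1. *The function $g_1$ has exactly three critical points, of indices $0,0,1$. Its graph is an edge from $0$ to another node.*
2. *The function $g_2$ has exactly three critical points, of indices $0,1,2$. Its graph is a loop at $0$.*

*Proof.* Consider
$$P_1=(x_1^2-1)^2+x_2^2+x_3^2,\qquad P_2=(x_1^2+x_2^2-7)^2+24x_1+x_3^2.$$
The critical points of $P_1$ are the minima $(\pm1,0,0)$ and the origin, which has index 1. The edge is the segment between the minima.

The critical points of $P_2$ are given by $x_2=x_3=0$ and $x_1^3-7x_1+6=0$:

| $x_1$ | value | Hessian |
|---|---|---|
| $-3$ | $-68$ | $\operatorname{diag}(80,8,2)$ |
| $2$ | $57$ | $\operatorname{diag}(20,-12,2)$ |
| $1$ | $60$ | $\operatorname{diag}(-16,-24,2)$ |

The minimum is the only critical point below the point of index 1, so both branches end there.

Let $P$ be either polynomial, translated so that a minimum lies at $0$. It is radially increasing on a small punctured ball, because $D^2P(0)$ is positive definite. It is also radially increasing outside a large ball, because $DP(x)x\to\infty$ as $\|x\|\to\infty$.

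Any two functions $g,h$ that are radially increasing on a compact shell can be joined across it. Choose a constant $c$ with $g-c\le h$ on the shell. Choose a smooth nondecreasing function $\chi$ of $r=\|x\|$ that equals $0$ near the inner boundary and $1$ near the outer one. Then $(1-\chi)(g-c)+\chi h$ has radial derivative
$$(1-\chi)g_r+\chi h_r+\chi'(h-g+c)>0.$$

Join $F$ to $P$ across a small shell, and then join the result to $F$ across a large shell. The critical points and their indices are preserved. The branches never reach the large shell. They are unchanged until they enter the small ball, in which all orbits still converge to $0$. So A4 and the graph are preserved too. $\square$

The next lemma leads two prescribed rays into two prescribed basins.

**LEMMA 3.2.** *Let $f$ be standard, let $m_1,m_2$ be local minima, possibly equal, and let $a_1\ne a_2$ be unit vectors. By rotating $f$ and changing it outside a ball containing all critical points and edges, one can obtain a standard function with no new critical points for which $sa_i\in B(m_i)$ for $i=1,2$ and all large $s$.*

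*Proof.* Every basin $B(m)$ is unbounded. Otherwise $f$ attains its maximum over $\overline{B(m)}$ at a critical point $p$. The index of $p$ is at most 2, so Lemma 2.1 applies to $-f$. It gives a point of $\overline{B(m)}$ in $B(p)\setminus\{p\}$, where $f>f(p)$, a contradiction.

Choose $t_0$ so that $f=F$ for $\|x\|\ge e^{t_0}$. No orbit leaves the ball of radius $e^{t_0}$, so it contains all edges as well as all critical points. Since basins are open, invariant and unbounded, there are unit vectors $b_1\ne b_2$ with $e^{t_0}b_i\in B(m_i)$.

Choose spherical coordinates in which $a_1,a_2$ have a common polar angle $\alpha\in(0,\pi/2]$ and longitudes $0,\pi$. Rotate $f$ so that $b_1,b_2$ have a common polar angle $\beta\in(0,\pi/2]$ and longitudes $0,\pi$. Write $\theta$ for the polar angle and $t=\log\|x\|$, so that $F=e^{2t}$.

Let $\gamma(t)$ be smooth and monotone, equal to $\beta$ for $t\le t_0$ and to $\alpha$ for large $t$. Let $\rho(\theta)$ be smooth, equal to $1$ near the closed interval between $\alpha$ and $\beta$, and equal to $0$ near $0$ and $\pi$. For $t\ge t_0$, replace $f$ by $e^{2w}$, where
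$$w(t,\theta)=t+\rho(\theta)\,(\theta-\gamma(t))\,\frac{\gamma'(t)}{1+\gamma'(t)^2}.$$
The new function is smooth and equals $F$ for large $t$. Stretching $\gamma$ over a long interval makes $\gamma'$ and $\gamma''$ uniformly small. Then $w_t>0$, so no critical point is created.

Along $\theta=\gamma(t)$ we have
$$(w_t,w_\theta)=\frac{(1,\gamma')}{1+\gamma'^2}.$$
The Euclidean metric is $e^{2t}(dt^2+d\theta^2+\sin^2\theta\,d\psi^2)$, where $\psi$ is the longitude. Hence the gradient is tangent to the curves $\theta=\gamma(t)$, $\psi=\text{const}$. For large $s$, the orbit of $sa_i$ therefore descends to $e^{t_0}b_i$, and from there to $m_i$. $\square$

*Proof of Theorem B.* The function $F$ is standard and realizes a single node. Given a standard $f$, we show how to add either

1. a new node, joined by an edge to a given node $m_1$, or
2. an edge between given nodes $m_1,m_2$, possibly equal.

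In case $j$ put $g=g_j$, and choose $\delta>0$ and $c$ with $g=F-c$ on $\|x\|\le2\delta$. In case 2, the two branches of $g$ approach $0$ along rays with directions $a_1,a_2$. These directions differ because the branches are distinct orbits. In case 1, one branch approaches $0$, along a ray with direction $a_1$. We then put $m_2=m_1$ and take any unit vector $a_2\ne a_1$.

Apply Lemma 3.2, and then replace $f(x)$ by $\lambda^2f(x/\lambda)$. This rescales the orbits and leaves $F$ unchanged. For small $\lambda>0$ we have $f=F$ on $\|x\|\ge\delta$, and $sa_i\in B(m_i)$ for $s\ge\delta$. Define
$$h(x)=\begin{cases}f(x)-c,&\|x\|\le2\delta,\\ g(x),&\|x\|\ge\delta.\end{cases}$$
The two formulas agree on the overlap, so $h$ is smooth. Its critical points are those of $f$ and those of $g$ other than $0$.

The edges of $f$ lie in $\|x\|\le\delta$ and are unchanged. A branch of $g$ that approached $0$ along the ray through $a_i$ now ends at $m_i$. In case 1, the other branch still ends at the second minimum of $g$. Thus $h$ is standard and has the required graph.

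Case 1 adds two critical points of indices $0,1$, and case 2 adds two of indices $1,2$. Build a spanning tree of $\Gamma$ in $|\Gamma|-1$ steps of the first kind, and add the remaining $v$ edges by steps of the second kind. The resulting function realizes $\Gamma$ with the stated numbers of critical points. $\square$
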